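# One Self-Interested Agent Can Trap an Adaptive Network at Its Sharing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reputation protocol of Yu, van der Schaar, and Sayed, an agent transmits its estimate when its own error is large. Its neighbors therefore hear from it only when it is wrong. We ask how much harm one such agent can do to a network whose other members always cooperate. The answer depends on the number $n$ of components left when the agent is removed. If $n=1$, the excess mean-square error is $O(\mu)$ in the step-size $\mu$, uniformly over bounded communication costs. If $n\ge2$, there is a sharp transition at a cost of order $\mu\log(1/\mu)$. Just below it, the error of every agent is pinned at the sharing threshold. Above it, the error falls back to $O(\mu)$. The worst-case error is $(\frac{n-1}{2}+o(1))\Lambda\mu\log(1/\mu)$, with an explicit constant $\Lambda$, and exceeds that of non-cooperative learning by an unbounded factor. In particular, the cost-independent $O(\mu)$ bound proposed for the protocol does not hold in general.

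## I. Introduction

Diffusion strategies allow a network to estimate a common parameter by alternating local updates with averaging. With cooperative agents, the steady-state error is of order $\mu$ [2]. This remains true when links fail independently of the estimates [3]. Yu, van der Schaar, and Sayed [1] considered agents that pay for their transmissions, and derived a reputation protocol whose best response is a threshold rule. Their analysis gives an $O(\mu)$ error bound that does not depend on the costs. In the intermediate range of errors, which they call the middle field, it treats the decisions as approximately independent of the errors.

The neglected dependence is a form of adverse selection [4]: an estimate is offered precisely when it is poor. In this article, we determine its effect when a single agent $s$ is self-interested. If deleting $s$ leaves $n\ge2$ components, the excess mean-square error (EMSE) of every agent $k$, maximized over the cost $c$ of agent $s$, satisfies

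$$\sup_c \mathrm{EMSE}_k=\Big(\frac{n-1}{2}+o(1)\Big)\Lambda\,\mu\log\frac1\mu. \tag{1}$$

If $n=1$, the supremum is $O(\mu)$. Thus a network keeps the usual order of accuracy, whichever one of its agents turns self-interested, if and only if it has no cut vertex.

One line of earlier work lets the combination weights depend on the iterates. Lobel, Ozdaglar, and Feijer [5] assume doubly stochastic weights, and show that constant step-sizes can cause divergence when the objectives conflict. Mathkar and Borkar [6] describe state-dependent gossip through a limiting differential equation. Here the objectives agree and the weights are discontinuous. The effect is driven by noise and vanishes on the scale of the differential equation.

A second line of work censors transmissions according to the size of the error. The scheme of [7], for example, is analyzed under an independence approximation. The closest mechanism that we know comes from statistical physics. In [8], independent Brownian particles are all reset to the origin when one of them hits a threshold, and $n$ particles avoid a reset for time $t$ with probability of order $t^{-n/2}$. The same classical exponent appears below, but here the estimates are pulled toward the threshold, and this pull has to be derived from the algorithm. We know of no earlier rigorous steady-state analysis of the rule in [1].

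The idea behind (1) is as follows. Put $H=\mu^{-1/2}$. A sharing network whose error lies above the threshold touches the threshold about once in $H$ steps. To escape, all $n$ components must then stay below it for $H^2$ steps. Otherwise, one of them activates $s$, which pulls the others back. An attempt succeeds with probability about $H^{-n}$, so the trap lasts about $H^{n+1}$ steps. An escaped network stays free for about $H^2e^\tau$ steps, where $\tau$ is a normalized cost. The two durations balance at $\tau=(n-1)\log H$. We make this argument rigorous for the discrete-time algorithm.

**Notation:** The Euclidean norm is $|\cdot|$, and $\|x\|_R^2=x^{\mathsf T}Rx$. The network and the data distributions are fixed, and $\mu\to0$. Positive constants $C$ and $\kappa$ may change between occurrences. They do not depend on $\mu$, the cost, or the initial state. They may depend on auxiliary parameters, except that $C$ in an exponent $C\delta$ does not depend on $\delta$. We write
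$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\sum_{i\le T}\mathbb EX_i,$$
and call this a *frequency* when $X_i$ is an indicator. A quantity is *negligible* if it is $O(\mu^p)$ for every $p$.

## II. System Model

### A. Data and Random Pairing

Consider a connected graph with $N\ge2$ agents. Agent $k$ observes
$$d_k(i)=u_{k,i}w^o+v_k(i),\qquad w^o\in\mathbb R^M.$$

**Assumption 1 (Data).** The row vectors $u_{k,i}$ and the noises $v_k(i)$ are real, bounded, zero-mean, and mutually independent. Their laws do not depend on $i$. Moreover, $\mathbb Eu_{k,i}^{\mathsf T}u_{k,i}=R>0$ and $\mathbb Ev_k(i)^2=\sigma_k^2>0$.

**Assumption 2 (Pairing).** The pairs formed at each step constitute a matching of the graph. The matchings are i.i.d. and independent of the data. Every link occurs with positive probability, and so does the empty matching.

### B. Diffusion Strategy and Sharing Rule

Fix $\alpha\in(0,1)$ and arbitrary deterministic initial estimates. Each agent computes
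$$\psi_{k,i}=w_{k,i-1}+\mu u_{k,i}^{\mathsf T}\,[d_k(i)-u_{k,i}w_{k,i-1}].$$
If it is paired with an agent $l$ that shares, it sets $w_{k,i}=\alpha\psi_{k,i}+(1-\alpha)\psi_{l,i}$. Otherwise, $w_{k,i}=\psi_{k,i}$.

Let $\tilde w_{k,i}=w^o-w_{k,i}$ and $\Omega=R(I-\mu R)^2$. In the version of the protocol analyzed in [1, Sec. V], agent $k$ shares with $l$, written $a_{kl}(i)=1$, if and only if
$$\|\tilde w_{k,i-1}\|_\Omega^2\;\theta_{lk}(i)>\chi c_k. \tag{2}$$
Here $c_k$ is the communication cost, and $\chi>0$ is a constant of the protocol. The reputation $\theta_{lk}$ starts at one. After each pairing it becomes $\max\{r_0\theta_{lk}+(1-r_0)a_{lk},\varepsilon\}$, with $r_0,\varepsilon\in(0,1)$.

**Assumption 3 (One self-interested agent).** Agent $s$ follows (2) with cost $c\in(0,\bar c]$, where $\bar c$ is arbitrary but fixed. All other agents always share.

The other agents therefore keep reputation one. Sec. V-C gives them positive costs as well.

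Let the *groups* $\mathcal G_1,\dots,\mathcal G_n$ be the components left by deleting $s$. Define $\mathrm{EMSE}_k=\langle\|\tilde w_k\|_R^2\rangle$ and
$$\bar\sigma^2=\max_j\frac{\sum_{k\in\mathcal G_j}\sigma_k^2}{|\mathcal G_j|^2},\qquad \Lambda=\lambda_{\max}(R)\,\bar\sigma^2,\qquad c^\star=\frac{(n-1)\Lambda}{2\chi}\,\mu\log\frac1\mu.$$

## III. Agent Interactions

### A. Normalized Error Recursion

Set
$$x_k=\frac{\Omega^{1/2}\tilde w_k}{\mu},\quad h=\frac{\sqrt{\chi c}}{\mu},\quad \tau=\frac{\chi c}{\Lambda\mu},\quad H=\mu^{-1/2},\quad L=\log H.$$
Then $h=H\sqrt{\Lambda\tau}\le CH^2$ and $\|\tilde w_k\|_R^2=(1+O(\mu))\mu^2|x_k|^2$. The cost $c^\star$ corresponds to $\tau=(n-1)L$.

Agent $s$ is willing to share at step $i$ exactly when $|x_{s,i-1}|>h$. We call such a step *active*, and any other step *silent*.

Adaptation adds $\Delta_k=-\mu Rx_k+\xi_k$ to $x_k$, where $\xi_k$ has conditional mean zero. With $\xi_k^0=-\Omega^{1/2}u_k^{\mathsf T}v_k$, we have, conditionally on the past,
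$$|\xi_k-\xi_k^0|\le C\mu|x_k|,\qquad 0\preceq\operatorname{Cov}(\xi_k)-\sigma_k^2\Omega R\preceq C\mu^2|x_k|^2I, \tag{3}$$
$$\mathbb E|x_k+\Delta_k|^2\le(1-\kappa\mu)|x_k|^2+C. \tag{4}$$

We describe a state by the following quantities:

- the *height* $y=\max_k|x_k|-h$;
- the *diameter* $D=\max_{k,l}|x_k-x_l|$;
- the mean $z_j$ of the $x_k$ over $\mathcal G_j$;
- the *dispersion* $G$, which is the largest of the distances $|x_k-z_j|$ for $k\in\mathcal G_j$ and the distance from $x_s$ to the convex hull of the $z_j$.

The *cooperative network* and the *silent network* are obtained by freezing the action of $s$ at one and zero, respectively. Each coincides with the true network as long as the actions agree. In the silent network, the groups are independent given the matchings.

For estimates concerning a ball of radius at most $CH^2$ about the origin, we *truncate* the dynamics by setting $\Delta_k=\xi_k=\xi_k^0$ outside the ball. This changes nothing until some agent leaves the ball, and it ensures $|\Delta_k|\le C_0$. If $\Pi(t',t)$ is the row-stochastic product of the combination matrices over $(t',t]$, then
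$$\max_k|x_{k,t}-(\Pi(t',t)x_{t'})_k|\le C_0(t-t'). \tag{5}$$

### B. Adverse Selection

The first two lemmas concern the true, untruncated network.

**Lemma 1 (Confinement).** For every $p\ge1$ and small $\mu$, $\limsup_i\mathbb E(y_i)_+^p\le CH^p$. In particular,
$$\mathrm{EMSE}_k\le(\sqrt{\chi c}+C\sqrt\mu)^2. \tag{6}$$

*Proof:* See Appendix A. ∎

Say that a *switch* occurs at time $i$ if exactly one of steps $i$ and $i+1$ is active. Let $O_i=\big||x_{s,i}|^2-h^2\big|$ at a switch, and $O_i=0$ otherwise. These overshoots account for any error beyond the usual order.

**Lemma 2 (Energy balance).** For every $k$, $\mathrm{EMSE}_k\le C\mu(1+\langle O\rangle)$.

*Proof:* Let $V=\sum_{k\ne s}|x_k|^2+\max\{|x_s|^2,h^2\}$. Combination is doubly stochastic on all agents at an active step, and on the agents other than $s$ at a silent step. In both cases, (4) gives
$$\mathbb EV_i\le\mathbb EV_{i-1}-\kappa\mu\sum_{k\ne s}\mathbb E|x_{k,i-1}|^2+C+\mathbb EO_i.$$
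Averaging over time proves the claim for $k\neq s$. Agent $s$ always accepts the estimate of its partner, so
$$\mathbb E|x_{s,i}|^2\le(1-\kappa)\mathbb E|x_{s,i-1}|^2+\sum_{k\ne s}\mathbb E|x_{k,i-1}|^2+C.$$
This gives the claim for $s$. ∎

By Lemma 1, $\langle O^2\rangle\le CH^8$. Times of negligible frequency therefore contribute negligibly to $\langle O\rangle$.

### C. Spreading of Estimates

To *prescribe* a link at a step means to require that it belong to the matching. Any $m$ prescriptions at distinct steps, even if chosen adaptively, are met with probability at least $e^{-Cm}$. A *round* prescribes the list of all links $N$ times in succession. Over a round, $\Pi_{kl}\ge\kappa$ whenever there is a path from $l$ to $k$ whose senders always share.

**Lemma 3 (Averaging).** Let $g$ denote $D$ in the cooperative network, $G$ in the silent network, or, if $n=1$, $D$ under arbitrary actions. For the truncated dynamics there is a process $\hat g_t\ge g_t$, determined by $g_0$ and the matchings, with the following properties.

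(a) $\hat g_t=g_0(1-\kappa)^{N_t}+\Xi_t$, where $N_t$ is nondecreasing, $\mathbb P(N_t<\kappa t)\le Ce^{-\kappa t}$, and $\mathbb P(\Xi_t>r)\le Ce^{-\kappa r}$.

(b) If $A$ is a large constant, the first time $\zeta\ge1$ with $\hat g_\zeta\le A$ satisfies $\mathbb P(\zeta>t)\le Ce^{g_0-\kappa t}$.

(c) If $b\ge C\log(2+g_0)$, then with probability at least $3/4$ we have $\hat g_t\le1+\Xi_t\le b/2+t^{1/4}$ for all $t\ge b/C_0$.

*Proof:* Adaptation increases $g$ by at most $C$, and combination does not increase it. The matrix of a round contracts $g$ by a factor $1-\kappa$. For $D$, this holds because some column is uniformly positive. For $G$, it holds because the group means are preserved, each group member puts positive weight on its own group mean, and $s$ puts positive weight on $z_1$.

Divide time into blocks having the length of a round. Let $N(i,t)$ count the blocks inside $(i,t]$ that are rounds. We may take $N_t=N(0,t)$ and $\Xi_t=C\sum_{i=1}^t(1-\kappa)^{N(i,t)}$. This sum is dominated by a geometrically weighted sum of i.i.d. geometric variables, which proves (a).

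For small $\lambda\le1$ and large $A$, the conditional mean of $e^{\lambda\hat g}$ shrinks by a fixed factor over any block that starts with $\hat g>A$. This standard drift argument [9] gives (b). Part (c) follows from (a) and a union bound. ∎

The next two lemmas explain the trap. A group above the threshold activates $s$, and active steps pull all groups together.

**Lemma 4 (Sweeps).** For each $m\ge1$ there is a fixed list of at most $Cm$ links, called a *sweep*, with the following property. If these links occur consecutively, and these steps and the next one are silent, then the truncated network ends with $y\le2^{-m}D_0+Cm$.

*Proof:* Treat the groups in turn. For $\mathcal G_j$, prescribe $Cm$ rounds, followed by $Cm$ pairings of $s$ with a fixed neighbor in $\mathcal G_j$. By (5), the whole group is then within $2^{-m}D_0+Cm$ of $x_s$, whose norm is at most $h$. The largest norm in the group grows by at most $Cm$ during the rest of the sweep. ∎

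**Lemma 5 (Contraction by active steps).** Fix $t'$ and $m$. With probability at least $1-Ce^{-\kappa m}$, the matrix $\Pi(t',t)$ contracts diameters by the factor $e^{-\kappa m}$ whenever $(t',t]$ contains at least $m$ active steps.

*Proof:* We run successive *trials*. A trial that starts at time $t_0$ consists of stages. Each stage waits for the next active step $i$, which can be recognized at time $i-1$. Choose an agent $l$ with $\Pi(t_0,i-1)_{sl}\ge1/N$, and a group $j$ such that $(l,j)$ has not been used in this trial. Prescribe a link from $s$ to $\mathcal G_j$ at step $i$, followed by a round.

The trial fails when a prescription is not met. It succeeds when some $l$ has been used with every group. It thus has at most $Nn$ stages, contains at most $C$ active steps, and fails with conditional probability at most $1-\kappa$.

After stage $(l,j)$, every member of $\mathcal G_j$ has weight at least $\kappa$ on $l$. The smallest of these weights does not decrease at a silent step, and it loses at most a factor $\alpha$ at an active step. Agent $s$ also has weight at least $\kappa$ on $l$ after the last stage. A successful trial therefore has a uniformly positive column, and contracts diameters by $1-\kappa$. An interval with $m$ active steps contains at least $m/C-1$ completed trials, so a binomial tail bound finishes the proof. ∎

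## IV. Behavior Near the Threshold

### A. Escaping from the Threshold

We need two martingale estimates of a classical type; see [10] for much finer results on moving boundaries.

**Lemma 6 (Persistence).** Let $S_t$ be a real martingale with $S_0=0$, bounded increments, and conditional variances bounded below.

(a) For $a\ge1$, $\mathbb P(\max_{t\le T}S_t\le a)\le Ca/\sqrt T$.

(b) Fix $\beta\in(0,1/2)$ and $C_1>0$. For all sufficiently large $a$,
$$\mathbb P(S_t\le a-C_1t^\beta\text{ for all }t\le T)\ge\kappa\min\{1,a/\sqrt T\}.$$

*Proof:* Stop on leaving $[-\sqrt T,a]$. By optional stopping, the lower exit has probability at most $Ca/\sqrt T$, and the mean exit time is at most $Ca\sqrt T$. This gives (a).

For (b), put $Y_t=a-S_t$, and let $\zeta$ be the first time that $Y_t<C_1t^\beta$. By (a), $\mathbb E\zeta^\beta\le Ca^{2\beta}$. Hence
$$\mathbb E[Y_T;\zeta>T]\ge a-C_1\mathbb E\zeta^\beta\ge a/2.$$
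Also, $\mathbb EY_{\zeta\wedge T}^2\le a^2+C\,\mathbb E(\zeta\wedge T)\le a^2+Ca\sqrt T$. Apply the Cauchy–Schwarz inequality. ∎

Throughout this section, $\tau\ge\tau_0$ for a sufficiently large constant $\tau_0$.

Short distances can be crossed by *pushing*. For any predictable unit vector $\nu$, (3) shows that $\nu\cdot\xi_k\ge\kappa$ has conditional probability at least $\kappa$, independently over the agents. Combine these events with empty matchings. For $1\le m\le H$, each of the following then happens within $Cm$ steps with probability at least $e^{-Cm}$:

- Starting from $y\le m$, the network reaches $y\le-m$. Here each agent uses the direction of $-(I-\mu R)x_k$.
- If $\mu|x_k|=o(1)$ for all $k$, then all projections $\nu\cdot x_k$ on a given direction increase by at least $m$.

**Lemma 7 (Long silence).** Fix $\gamma\in(0,1)$, and put $T_\gamma=H^2e^{\gamma\tau}$. Suppose that either $c$ or $\gamma$ is below a sufficiently small constant. If $y\le-b$, where $C\log(2+D)\le b\le H$, then the next $T_\gamma$ steps are all silent with probability at least $\kappa(b/H)^n$.

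*Proof:* See Appendix B. ∎

### B. Returning to the Threshold

For the rest of this section, let $\tau_0\le\tau\le L^3$. Fix a small $\delta>0$, and truncate at radius $H^{1+\delta}$. Then
$$|\Delta_k-\xi_k^0|\le CH^{\delta-1}. \tag{7}$$
Put $\rho=\max\{D,-y\}$, and let $A=A(\delta)$ be large. A *base state* is one with $\rho\le A$ when $n\ge2$, and one with $D\le A$ when $n=1$. An *excursion* runs from one base state to the next.

**Lemma 8 (Return to a base state).** Let $n\ge2$ and $b_*=H^{(1-40\delta)(1-6\delta)}$.

(a) From any base state, the length $\zeta$ of the excursion satisfies $\mathbb P(\zeta>t)\le H^{C\delta}t^{-n/2}$ for $1\le t\le H^2$.

(b) From any state in the truncation ball, with probability at least $1/2$, the network reaches a base state or a state with $y\le-b_*$ within $H^2$ steps.

(c) If $\tau\le nL$, then from any state in the ball it reaches a base state within $CH^2$ steps with probability at least $H^{-C\delta}e^{-\tau}$.

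*Proof:* See Appendix C. ∎

### C. Frequency of Visits

We convert probabilities into frequencies by double counting. Suppose that $E_i$ is determined at time $i$. Suppose also that on $E_i$, with conditional probability at least $q$, some event $F_j$ with $|j-i|\le T$ occurs. Then
$$\langle E\rangle\le(2T+1)\langle F\rangle/q. \tag{8}$$
A *silent run* is a maximal interval of silent steps. The starts of silent runs of length at least $T$ have frequency at most $1/T$.

By Lemma 1, times within $H^3$ steps of a visit outside the truncation ball have negligible frequency. Probability estimates over such horizons can therefore be applied to the true network. They add a negligible term to frequency bounds, including (8) when $q\ge H^{-C}$. We omit these terms.

**Lemma 9 (Visits to the threshold).** Let $\phi(r)$ be the frequency of base states with $|y|\le r$.

(a) For fixed $\gamma\in(0,1)$ and $1\le r\le L^2$, $\phi(r)\le Cr^2H^n/T_\gamma$.

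(b) If $n\ge2$, then $\phi(L^2)\le H^{-1+C\delta}$.

*Proof:* (a) Take a constant $A_1\gg A$. We first show that the network reaches $\{D\le A_1,\ |y|\le2A_1\}$ within $Cr^2$ steps with probability at least $1/2$.

Assume $|y|>2A_1$. If $y>0$, use the cooperative network and let $z$ be the mean of all agents. If $y<0$, then $n=1$; use the silent network and $z=z_1$. By (7), over $Cr^2$ steps the distance of $z$ from the sphere of radius $h$, counted positively on its initial side, equals $Y_t+o(1)$. Here $Y_t$ is a centered random walk built from the $\xi^0_k$. It is independent of the bound $\hat g_t$ on $D_t$.

Stop when $Y_t\le A_1/2$. By Lemma 6(a), this happens within $Cr^2$ steps with probability at least $3/4$. Repeated use of the same estimate bounds the expected time spent below level $m$ before stopping by $Cm^2$. By independence, the probability that $\hat g_t\ge Y_t-1$ at some time up to stopping is at most
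$$\sum_{m\ge A_1/2-C}Cm^2e^{-\kappa(m-A)}\le1/4.$$
On the remaining event, no switch occurs, and the stopped state lies in the required set.

Now push outward until a step is active. Then push inward to $y\le-b$, for a large constant $b$. This has probability at least $\kappa$ and leaves $D\le Cb$, so Lemma 7 applies. Altogether, a silent run of length at least $T_\gamma$ starts within $Cr^2$ steps with probability at least $\kappa H^{-n}$. Apply (8).

(b) Let $\nu$ be the direction of an agent of largest norm. Push until $\nu\cdot x_k\ge h+b$ for all $k$, with $b$ a large constant. Then follow the cooperative network for $T=H^{2-6\delta}$ steps. By (7), its mean satisfies
$$\nu\cdot z_t\ge h+b-S_t-Ct^{1/2-\delta},\qquad t\le T,$$
where $S_t$ is a centered random walk independent of the matchings.

By Lemmas 6(b) and 3(c), with probability at least $\kappa/\sqrt T$ we have $\nu\cdot z_t\ge h+b/2+2t^{1/4}$ for $t\le T$, and $D_t\le b/2+t^{1/4}$ for $t\ge b/C_0$. All these steps are then active, and $y_t>L^2$ for $L^8<t\le T$. Thus, within $L^9$ steps, there is a visit counted by $\phi(L^2)$ that is followed by $T/2$ steps without another. Such visits have frequency at most $2/T$. Hence (8) gives $\phi(L^2)\le CL^9/\sqrt T$. ∎

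## V. Stability Analysis and Limiting Behavior

### A. Estimation Performance

The following results hold under Assumptions 1–3, for every agent $k$ and uniformly over the initial estimates.

**Theorem 1 (No trap without a cut vertex).** If $n=1$, then $\sup_{0<c\le\bar c}\mathrm{EMSE}_k=O(\mu)$.

**Theorem 2 (Sharp transition at a cut vertex).** Let $n\ge2$, and fix $\eta\in(0,1)$.

(a) If $c/\mu\to\infty$ and $c\le(1-\eta)c^\star$, then the frequency of silent steps tends to zero, and
$$\mathrm{EMSE}_k=(1+o(1))\,\chi c.$$

(b) Uniformly for $(1+\eta)c^\star\le c\le\bar c$, we have $\mathrm{EMSE}_k=O(\mu)$, and the frequency of active steps tends to zero.

Formula (1), with the supremum over $0<c\le\bar c$, follows by letting $\eta\to0$. Part (a) gives the lower bound, and (6) together with part (b) gives the upper bound.

### B. Proof of Theorems 1 and 2

*Step 1: Small and large costs.* If $\tau\le\tau_0$, then (6) gives $\mathrm{EMSE}_k\le C\mu$. For $\tau\ge L^3$ and any $n$, we show that active steps have negligible frequency. Then so do switches, and Lemma 2 gives the same bound.

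By Lemma 1, it suffices to consider an active step taken from a state with $y\le H^2$. Run the trials of Lemma 5. Whenever a trial is waiting for an active step, prescribe a sweep with $m=\lceil3\log_2H\rceil$, abandoning it if an active step arrives. Continue for at most $CL^2$ steps. All prescriptions are met with probability at least $e^{-CL^2}$. In that case, either Lemma 4 applies to some sweep and gives $y\le CL$, or enough trials succeed to contract diameters by $H^{-3}$. The second alternative gives $D\le CL^2$ by (5).

In the second alternative, follow the cooperative network for $H^3$ steps, and put $Q=\sum_k|x_k|^2$. Use (4), the maximal inequality for nonnegative supermartingales, Lemma 3, and Markov's inequality. With probability at least $1/2$, we have $Q\le CH^4$ and $D\le CL^2$ throughout, and $Q\le h^2$ at the end. The true network then meets its first silent step at a state with $y\le CL^2$.

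In either alternative, push to $y\le-L^2$ and apply Lemma 7 with a small fixed $\gamma$. By (8), the frequency in question is at most $CH^3e^{CL^2}/T_\gamma$, which is negligible.

From now on, $\tau_0\le\tau\le L^3$.

*Step 2: Theorem 1.* Let $n=1$. By Lemma 3(b), excursion lengths $\zeta$ have uniformly exponential tails. Also, times with no base state in the preceding $H^2$ steps have negligible frequency.

By (5), an excursion that starts at height $y$ contains a switch only if $\zeta\ge\kappa|y|-C$, and its total overshoot is at most $Ch\zeta^3$. Its expected total overshoot is therefore at most $Che^{-\kappa|y|}$. Lemma 9(a) with $\gamma=1/2$ yields
$$\langle O\rangle\le Ch\sum_{r\le L^2}e^{-\kappa r}\phi(r)+o(1)\le C\sqrt\tau\,e^{-\tau/2}+o(1)\le C.$$
Lemma 2 proves Theorem 1.

*Step 3: Excursions for $n\ge2$.* Call a time *old* if at least $H^2$ steps have elapsed since the last base state, or since the start if there has been none. Otherwise, call it *young*. Let $f_1$ be the frequency of young times followed by a silent step. Let $f_2$ be the frequency of passages from young to old. Returns from an old time to a base state have frequency at most $f_2$.

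By (5) and Lemma 3(b), an excursion that starts with $y>L^2$ ends within $\kappa L^2$ steps, all active, except with negligible probability. For the other excursions, Lemma 8(a) gives
$$f_1\le H^{C\delta}\phi(L^2),\qquad f_2\le H^{-n+C\delta}\phi(L^2). \tag{9}$$
The first bound uses $\sum_{t\le H^2}t^{-n/2}\le CL$.

*Step 4: Theorem 2(a).* Lemma 9(b) gives $f_1\le H^{-1+C\delta}$ and $f_2\le H^{-n-1+C\delta}$. By Lemma 8(c) and (8), old times have frequency at most
$$H^{2+C\delta}e^\tau f_2\le H^{1-n+C\delta}e^\tau\le H^{-\eta(n-1)+C\delta}.$$
For small $\delta$, silent steps therefore have frequency at most $H^{-\eta/2}$.

Except at times of frequency $o(1)$, the last $\lceil L^2\rceil$ steps and the next step are all active. Lemma 5 and (5) then give $D\le CL^2$, apart from a negligible frequency. Hence
$$\big\langle\mathbf 1\{\min_k|x_k|<h-CL^2\}\big\rangle=o(1). \tag{10}$$
This gives the lower bound on $\mathrm{EMSE}_k$. The upper bound is (6).

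*Step 5: Theorem 2(b).* Choose $\gamma<1$ so that $T_\gamma\ge T_0:=H^{n+1+\eta/2}$. Lemma 9(a) and (9) give
$$f_1\le H^{n+C\delta}/T_0,\qquad f_2\le H^{C\delta}/T_0.$$

Consider an old time with an active step among the preceding $H^2$ steps. By Lemmas 8(b) and 7, with probability at least $H^{-C\delta}$ it lies within $CH^2$ steps of either a return from an old time to a base state or the start of a silent run of length at least $T_0$. By (8), such times have frequency at most $H^{2+C\delta}/T_0$.

Let $f_3$ be the frequency of silent steps that have an active step among the preceding $H^2$. Adding the young and old contributions, and using $n\ge2$, we obtain
$$f_3\le H^{n+C\delta}/T_0=H^{-1-\eta/2+C\delta}.$$

It remains to charge the overshoots to these steps. At a switch, $x_{s,i-1}$ and $x_{s,i}$ lie on opposite sides of the sphere. Inside the truncation ball, this gives $O_i\le CH^{1+\delta}(D_{i-1}+1)$.

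Let $t_i$ be the length of the shortest interval ending at $i-1$ that contains $\lceil L^2\rceil$ active steps, capped at $H^2$. By Lemma 5 and (5), $D_{i-1}\le Ct_i$ except at times of negligible frequency. Moreover,
$$t_i\le\lceil L^2\rceil+\sum_I\min\{|I|,H^2\},$$
where $I$ ranges over the last $\lceil L^2\rceil+1$ silent runs begun before $i$. Every switch is an endpoint of a silent run, and each run appears in this sum for at most $CL^2$ switches. A run $I$ contains exactly $\min\{|I|,H^2\}$ steps counted by $f_3$. Initial exceptions do not affect time averages. Consequently,
$$\langle O\rangle\le CH^{1+\delta}L^2f_3+o(1)=o(1)$$
for small $\delta$. Lemma 2 gives $\mathrm{EMSE}_k\le C\mu$. Markov's inequality bounds the frequency of active steps by $C/\tau=o(1)$. ∎

### C. Positive Costs for All Agents

The model in [1] requires every cost to be positive. The loss of accuracy persists in that model.

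**Corollary 1.** Let $n\ge2$ and $\eta\in(0,1/2)$. In addition to Assumptions 1 and 2, suppose that $u_{k,i}\ne0$ almost surely and that the noises have bounded densities. Fix a sufficiently small $\mu$, and let all agents follow (2), with $c_s=(1-\eta)c^\star$. If the other costs are positive and small enough, depending on $\mu$, then
$$\max_k\mathrm{EMSE}_k\ge(1-2\eta)\chi c^\star.$$

*Proof:* Suppose that the conclusion fails along a sequence in which the other costs tend to zero. The laws of $x$, averaged over suitably growing horizons, then have bounded second moments. A subsequence converges weakly to a law $\pi$ under which $\mathbb E\|\tilde w_k\|_R^2\le(1-2\eta)\chi c^\star$.

Given the past and the other random variables of step $i$, the vector $x_{k,i}$ is affine in $v_k(i)$, with slope of norm at least $\alpha|\Omega^{1/2}u_{k,i}^{\mathsf T}|$. Hence the probabilities of $|x_{k,i}|\le r$ and of $\big||x_{s,i}|-h\big|\le r$ tend to zero with $r$, uniformly in $i\ge1$ and in the other costs.

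An agent $k\ne s$ withholds only if $\mu^2|x_k|^2\le\chi c_k/\varepsilon$. The frequency of this event tends to zero. The reputation update then shows that the time average of $\mathbb E(1-\theta_{ks})$ does too. Thus one step of the full protocol agrees with one step under Assumption 3, except with vanishing frequency.

The transition kernel under Assumption 3 is weakly continuous outside the $\pi$-null set $\{|x_s|=h\}$. Hence $\pi$ is invariant for it. Integrating (10) over initial states with law $\pi$, using the reverse Fatou lemma, gives $\mathbb E_\pi\|\tilde w_k\|_R^2\ge(1-o(1))\chi c_s$. This is a contradiction for small $\mu$. ∎

The cost-independent bound in [1, Sec. V-A] is therefore false in general. Likewise, under Assumption 3, the cooperation rate in Theorem 2(a) tends to one, whereas [1, Theorem 1] would make it $O(\mu/c)$. On the other hand, under the same assumption, Theorems 1 and 2 confirm the order $O(\mu)$ for each fixed cost.

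## VI. Example

Consider a star with $N\ge3$ agents and a self-interested center. Let $M=1$, and let all noise powers equal $\sigma^2$. Then $n=N-1$ and $\Lambda=R\sigma^2$. An agent working alone has EMSE $(1+o(1))\mu R\sigma^2/2$ [2]. By (1), at the worst cost, every agent does worse than this by the factor
$$(1+o(1))\,(N-2)\log(1/\mu).$$

The center also loses. In the trap it pays for almost every possible transmission and has error close to $\chi c$. Always sharing and never sharing would both give it error $O(\mu)$, by (4). Joining the leaves in a path makes $n=1$ and restores error $O(\mu)$ uniformly in $c\le\bar c$.

## VII. Conclusion

Sharing only when one's own error is large can hold an entire network at the sharing threshold. With one self-interested agent, this changes the worst-case order of the error exactly when that agent is a cut vertex, and the leading constant is given by (1). The results are asymptotic for a fixed network with bounded data and a common regressor covariance. They do not cover the real-time approximation of the benefit in [1], or several agents with comparable costs.

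## Appendix A: Proof of Lemma 1

It suffices to treat large $p$. Let $C_1$ bound $|\Delta_k|$ on $\{|x_k|\le h\}$. Put $e(x)=(|x|-h-C_1)_+$ and $V=\sum_ke(x_k)^p$.

The function $e^p$ is convex, and its Hessian has norm at most $p^2e^{p-2}$. Also, $|\Delta_k|\le C(1+\mu e(x_k))$. Taylor's formula and Young's inequality give, conditionally on the past,
$$\mathbb E\,e(x_k+\Delta_k)^p\le(1-2\kappa\mu)e(x_k)^p+C\big(e(x_k)^{p-2}+1\big)\le(1-\kappa\mu)e(x_k)^p+CH^{p-2}.$$

Two-way exchanges do not increase $V$. Suppose that step $i$ is silent and pairs $s$ with $k$, and write $E=e(x_{k,i})$. The intermediate error of $s$ has $e=0$. Combination therefore increases $V$ by
$$I_i=e(x_{s,i})^p\le(1-\alpha)^pE^p.$$
Set $I_i=0$ at all other steps. In all cases, $I_i\le V_i/2$.

If $I_i>0$, the next step is active. With probability at least $p_0>0$, independent of $p$, it pairs $s$ with $k$ again. Before that exchange, agent $k$ has $e\ge E-C(1+\mu E)$. After it, both agents have
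$$e\le(1-a^2)E+C(1+\mu E),\qquad a=\min\{\alpha,1-\alpha\}.$$
For large $p$, small $\mu$, and $E$ above a constant, the exchange lowers $V$ by at least $E^p/4$.

Take $p$ so large that $p_0/4\ge(1-\alpha)^p$. The expected decrease at step $i+1$ is then at least $I_i-C$. Hence
$$\mathbb E(V_{i+1}-I_{i+1})\le(1-\kappa\mu)\,\mathbb E(V_i-I_i)+CH^{p-2}.$$
Iterating gives $\limsup_i\mathbb EV_i\le CH^p$. ∎

## Appendix B: Proof of Lemma 7

Use the silent network, truncated at radius $h$. Choose $\gamma'\in(\gamma,1)$ and a small $\omega>0$ such that
$$C\gamma'\omega^2\le\gamma<\gamma'(1-\omega)^2.$$
When $\gamma$ is small, take $\gamma'=2\gamma$, with $\omega$ independent of $\gamma$.

By Lemma 3, with probability at least $1/2$ the matchings satisfy
$$\hat g_t\le m_t:=\min\{b/2+t^{1/4},\ \omega h\},\qquad b/C_0\le t\le T_\gamma.$$
Indeed, the second constraint adds a failure probability of at most $CT_\gamma e^{-\kappa\omega h}$. This tends to zero because $h\ge H$ and $\gamma\tau=h\gamma\sqrt{\chi c}/\Lambda$.

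Condition on such matchings. No agent can leave the ball before time $b/C_0$. By independence of the groups, it suffices to show for each $j$ that $|z_{j,t}|\le h-m_t$ for all $t\le T_\gamma$, with probability at least $\kappa b/H$. Write $z=z_j$, and let $\bar\xi$ be the group average of the $\xi_k$. As long as this bound holds, the members of the group remain in the ball.

*Descent.* With $z'=(I-\mu R)z$, we have
$$|z'+\bar\xi|\le|z'|+\frac{z'\cdot\bar\xi}{|z'|}+\frac{C}{|z'|}.$$
Since $\tau\ge\tau_0$, it follows that, until $|z|\le\omega h$,
$$|z_t|\le h-b+S_t-\kappa\mu ht,$$
where $S_t$ is a martingale as in Lemma 6. Let $T_1=CH^2$. With probability at least $\kappa b/H$, we have $S_t\le b/2-t^{1/4}$ up to $T_1$. Then $z$ enters the ball of radius $\omega h$ before $T_1$, and respects the required bound on the way.

*Holding.* Put $U=\mu z^{\mathsf T}R^{-1}z$ and $F=\exp(\gamma'U/\bar\sigma^2)$. The increment of $U$ is
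$$-2\mu^2|z|^2+2\mu z^{\mathsf T}R^{-1}\bar\xi+O(\mu).$$
The middle term is centered and bounded by $C\sqrt c$. By (3), its conditional variance is at most $4\mu^2|z|^2(\bar\sigma^2+Cc)$. Hence the conditional mean of $F_{t+1}/F_t$ is at most
$$\exp\Big(-\frac{2\gamma'}{\bar\sigma^2}\mu^2|z|^2\big[1-\gamma'(1+C\sqrt c)\big]+C\mu\Big).$$
By hypothesis, the bracket is bounded below by a positive constant. The conditional mean of $F_{t+1}$ is therefore at most $F_t+C\mu$.

Starting from $|z|\le\omega h$, the maximal inequality gives, for $r\le1-\omega$,
$$\mathbb P(|z|\text{ reaches }rh\text{ within }T\text{ steps})\le\big(e^{C\gamma'\omega^2\tau}+C\mu T\big)e^{-\gamma'r^2\tau}. \tag{11}$$
For $r=1-\omega$, $T\le T_\gamma$, and large $\tau_0$, this is at most $1/2$. Apply it at the end of the descent. ∎

## Appendix C: Proof of Lemma 8

### A. One Change of Scale

For $A\le B\le H^{1-20\delta}$, set
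$$K=B^\delta,\qquad \ell=\log B,\qquad b=B/K^6,\qquad T=\lfloor K^2B^2/\ell^8\rfloor.$$
Let $B_*=H^{1-40\delta}$, so that $b=b_*$ when $B=B_*$. For a unit vector $\nu$, let $\mathcal K_\nu$ be the convex hull of the point $h\nu$ and the ball of radius $h/2$. We prove three claims.

1. If $\rho_0\le B$, then with probability at least $1-K^{-n(1-\delta)}$, the network reaches $\rho\le B/K$ by time $T$, without first exceeding $KB/3$.
2. Let $B=B_*$. Suppose that $y_0\le0$, that all agents are within $5B$ of $\mathcal K_\nu$, and that $\nu\cdot z_1\ge h-5B$. Then $\rho\le B$ occurs by time $T$ with probability $1-o(1)$.
3. Let $B=B_*$. From any state in the truncation ball, either $\rho\le B$ or $y\le-b$ occurs by time $T$ with probability $1-o(1)$.

*A good event.* Except with probability smaller than every power of $1/B$, the following statements hold for all intervals $(t',t]\subseteq(0,T]$.

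(i) If the interval has $m$ active steps, the left side of (5) is at most $\ell\sqrt{(2m+1)(t-t')}$.

(ii) If it has at least $\ell^2$ active steps, $\Pi(t',t)$ contracts diameters by $B^{-4}$.

(iii) If it has at least $K^{C_2}$ steps, it contains the links of a sweep with $m=\lceil101\log_2K\rceil$. The constant $C_2$ does not depend on $\delta$.

For (i), condition on the matchings. The matrices of the silent network are then deterministic. Hoeffding's inequality and (7) bound its accumulated increments over every interval of length $t$ by $\ell\sqrt t$. An interval with $m$ active steps splits into at most $2m+1$ pieces, each of which is silent or a single step. Add their errors and use the Cauchy–Schwarz inequality. Statement (ii) follows from Lemma 5. Statement (iii) holds because a sweep has length at most $C\log K$ and probability at least $K^{-C}$.

Work on this event, and take $\delta$ so small that $K^{C_2+7}\le b$. In all three claims, $D_t\le B^3$ for $t\le T$. Thus, if $(t',t]$ has exactly $\lceil\ell^2\rceil$ active steps,
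$$D_t\le C\ell^2\sqrt{t-t'}. \tag{12}$$

In Claim 1, it follows that $\rho_t\le2B+C\ell^2\sqrt T\le KB/3$ for all $t\le T$. To see this, apply (i) from time zero if there have been at most $\lceil\ell^2\rceil$ active steps. Otherwise, apply (12) just before the last active step, when $y>0$, and apply (i) from there.

*Many active steps.* Suppose that at least $K^5$ steps up to $T$ are active. Some $\lceil\ell^2\rceil+1$ successive active steps then span at most $B^2/K^3$ steps. Just before the last of them, $y>0$, and (12) gives $D\le B/K$. The desired event occurs in all three claims.

*Few active steps.* Suppose instead that fewer than $K^5$ steps are active. By (i), all agents stay within $r=K^4B$ of the initial convex hull. In each claim this gives $D\le K^{100}b$.

Every interval of $K^{C_2+6}$ steps contains $K^{C_2}+1$ consecutive silent steps. By (iii) and Lemma 4, it contains a time with $y\le b$. Let $t_1\le K^{C_2+6}$ be the first time with $y\le b$. Since $y$ rises by at most $C_0$ per step,
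$$y_t\le2b,\qquad t_1\le t\le T. \tag{13}$$

In Claim 1, let $\nu$ be the direction of an agent of largest initial norm. At time $t_1$, every agent is within $2B$ of that initial position. Hence (13) forces $-B\le y_0\le3B$. All agents are therefore within $5B$ of $h\nu$ at times $0$ and $t_1$. In Claim 2, $t_1=0$. In both claims, all agents remain within $2r$ of $\mathcal K_\nu$.

A point $x$ within $2r$ of $\mathcal K_\nu$ with $|x|\ge h$ satisfies $|x-h\nu|\le8r$. Indeed, write its nearest point in $\mathcal K_\nu$ as $(1-a)h\nu+ax'$, with $|x'|\le h/2$. Comparing norms gives $ah\le4r$, which implies the assertion. Consequently,
$$h-\nu\cdot x\le\frac{|x-h\nu|^2}{2h}\le\frac{32r^2}{h}\le b.$$

Apply this to $x_s$ at an active step after $t_1$. By (13), the exchange lowers $\nu\cdot z_j$ by at most $4b$. All exchanges together lower it by at most $4bK^5\le B$. The error (7) contributes at most another $B$ up to time $T$.

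Let $W_j(t)$ be the cumulative group average of $\nu\cdot\xi_k^0$. If $\nu\cdot z_{j,t_1}\ge h-5B$, then these bounds and (13) force
$$\max_{t\le T}W_j(t)\le9B.$$
In Claim 1 this applies to all $n$ independent walks. By Lemma 6(a), it has probability at most $(C\ell^4/K)^n$. In Claim 2 it applies to $W_1$, and has probability $o(1)$. Both claims follow when $A$ is large.

For Claim 3, suppose also that $y>-b$ throughout. By (13), there are then $Kb^2$ consecutive silent steps with $|y|\le2b$. However, the silent network leaves this range within $Cb^2$ steps with probability at least $1/2$. Indeed, after $b$ steps, Lemma 3 gives $G\le b$ with probability $1-o(1)$. If the range has not been left, some $|z_j|$ is at least $h-3b$. By Lemma 6(a) and (7), it exceeds $h+2b$ within $Cb^2$ further steps with probability at least $3/4$. The remaining event thus has probability at most $T2^{-\kappa K}=o(1)$. This proves Claim 3.

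### B. Iteration over Scales

Put $B_0=A$ and $B_{m+1}=B_m^{1+\delta}$. A stage at level $m\ge1$ starts with $\rho\le B_m$. It moves to level $m-1$ upon reaching $\rho\le B_{m-1}$. It moves to level $m+1$ if, before that, $\rho$ exceeds $B_{m+1}/3$ or the time $T$ associated with $B_m$ expires. Since $\rho_{t+1}\le2\rho_t+C$, the next stage has a valid starting state. Stop at level zero, or when the scale exceeds $H^{1-20\delta}$.

Let $\beta=n(1-2\delta)$. By Claim 1, the next scale $B'$ satisfies
$$\mathbb E(B')^\beta\le B_m^\beta\big(B_m^{-n\delta^2}+B_m^{-\beta\delta/2}\big)\le B_m^\beta/2.$$
Starting from scale $B$, the $\beta$th moment of the scale after $j$ stages, on the event that they take place, is therefore at most $2^{-j}B^\beta$.

A stage at level $m$ lasts at most $B_m^{2+2\delta}$ steps. Allow $t/(2j^2)$ steps for stage $j$, and apply Markov's inequality. The probability of not reaching a base state by time $t$ is at most
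$$CB^\beta\big(t^{-\beta/(2+2\delta)}+H^{-(1-20\delta)\beta}\big). \tag{14}$$

One step after a base state, $\rho\le B_1$. Thus (14) proves part (a). It also shows that from $\rho\le B_*$, a base state is reached within $H^2/2$ steps with probability $1-o(1)$. Together with Claim 3, this proves part (b).

### C. Entry from Below

By part (b), it suffices to prove part (c) from a state with $y\le-b_*$. Number the groups so that $\mathcal G_1$ attains $\bar\sigma^2$. Let $e$ be a unit eigenvector of $R$ for $\lambda=\lambda_{\max}(R)$. Choose $T_2=CH^2$ so that $(1-\mu\lambda)^{T_2}\le\delta$.

Use the silent network. Condition on the matchings as in Appendix B, requiring also that $\hat g_t\le L^2$ for $b_*/C_0\le t\le H^3$. Such matchings have probability at least $1/4$. Apply the descent argument, followed by (11) with $r=1/2$ and small $\omega$. With probability at least $\kappa(b_*/H)^n\ge H^{-C\delta}$, all of the following hold:

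- no agent leaves the ball of radius $h$ by time $T_1$;
- $|z_{1,T_1}|\le h/2$;
- $|z_j|\le h/2$ on $[T_1,T_1+T_2]$ for every $j\ge2$.

This event does not involve the data of $\mathcal G_1$ after $T_1$.

If $|z_1|$ stayed below $h-B_*$ on $[T_1,T_1+T_2]$, its linear recursion would give
$$e\cdot z_{1,T_1+T_2}\ge-\delta h+X+X'.$$
Here $X$ collects the contributions of $\xi^0$ after $T_1$. It is a sum of independent, bounded, centered terms, with variance between $(1-\delta)\Lambda H^2/2$ and $CH^2$. The remainder $X'$ is a martingale sum with increments at most $C\mu h$. By Azuma's inequality, $|X'|\le\delta h$ except with negligible probability.

We use Kolmogorov's lower exponential bound [11, Lemma 8.1]. For each $\delta>0$ there are $C_\delta,\kappa_\delta>0$ with the following property. If $X$ is a sum of independent centered variables bounded by $a$, with total variance $v$, then
$$\mathbb P(X>t)\ge e^{-(1+\delta)t^2/(2v)}\quad\text{whenever } t\ge C_\delta\sqrt v\text{ and }ta\le\kappa_\delta v.$$
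Since $\tau_0\le\tau\le nL$, it gives
$$\mathbb P\big(X>(1+2\delta)h\big)\ge e^{-(1+C\delta)\tau}\ge H^{-C\delta}e^{-\tau}.$$

Thus, with overall probability at least $H^{-C\delta}e^{-\tau}$, the three listed properties hold and $|z_1|$ reaches $h-B_*$ during $[T_1,T_1+T_2]$. Since $G\le L^2$, the true network has been silent up to the first such time. Its state then satisfies the hypotheses of Claim 2, with $\nu=z_1/|z_1|$. The strong Markov property, Claim 2, and (14) complete the proof. ∎
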